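\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lpm}{L_{\pm}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\alg}[1]{\textsf{#1}}

\title{Error Feedback Without Bounded Gradients:\\ EF14 Converges, but One Buffer Is Not Enough!}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The original error feedback method, \alg{EF14}, is the standard way to train with biased compressors such as Top$K$. Its distributed nonconvex theory assumes bounded gradients or bounded gradient dissimilarity. \citet{FTR23} avoided these assumptions with a different method, \alg{EF21-SGDM}, and left open whether \alg{EF14} needs them. We determine the worst-case complexity of \alg{EF14} under smoothness and bounded variance alone. The method converges, but its complexity contains a new term of order $\alpha^{-1}\eps^{-4}$, where $\alpha$ is the contraction parameter. This term is present even with exact gradients and does not decrease with the number of nodes. It is attained by Top$K$, with which \alg{EF14} can also diverge exponentially for arbitrarily small constant step-sizes. We then prove a matching lower bound for a whole class of methods. In this class each node keeps one linearly updated buffer, and the server may run any optimizer that meets two mild conditions. The class contains \alg{EF14}, \alg{EF21}, \alg{DIANA}, and methods that merge the momentum and error buffers. \alg{EF14} is optimal in the class, and no member achieves linear speedup, whatever its batch size. The second buffer of \alg{EF21-SGDM} thus buys an improvement that no better analysis of these methods can match.
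\end{abstract}

\section{Introduction}

Distributed training saves bandwidth by compressing gradients, and it repairs the damage by keeping extra state on the nodes. Each extra vector is as large as the model. It is therefore important to know what the simplest repair achieves, and when more state is needed.

\textbf{1.1 Formalism.} We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x):=\avg f_i(x),\qquad f_i(x):=\E_{\xi_i\sim\mathcal D_i}[f_i(x,\xi_i)].
\end{equation}
The functions may be nonconvex, and the distributions $\mathcal D_i$ may be unrelated. In each round the server broadcasts a point, and every node evaluates one stochastic gradient there and returns one compressed vector. The goal is a point $\hat x$ with $\E\|\nabla f(\hat x)\|\le\eps$. The number of rounds equals both the number of messages and the number of samples per node.

\textbf{1.2 From comparing analyses to comparing methods.} \citet{FTR23} added momentum to \alg{EF21} \citep{RSF21}. The result, \alg{EF21-SGDM}, has asymptotically optimal sample complexity without any similarity assumption on the data. Its guarantee is better than the guarantees known for older methods, but this leaves open whether those methods are slower or only less well understood. We show that both are true. The oldest of them converges under the same weak assumptions, and it is provably slower, as is every method in a broad class that keeps one vector per node.

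\section{Compression, Error Feedback, and Data Heterogeneity}

\begin{definition}[Contractive compressors]
A possibly random map $\cC:\R^d\to\R^d$ is \emph{$\alpha$-contractive}, $0<\alpha\le1$, if $\E\|\cC(p)-p\|^2\le(1-\alpha)\|p\|^2$ for all $p$. Its randomness is fresh in each round and may be shared among the nodes.
\end{definition}

Top$K$ keeps the $K$ entries of largest magnitude, with ties going to the smallest index. Rand$K$ keeps $K$ random entries. Both have $\alpha=K/d$.

\subsection{What is known about the original method}

The method \alg{EF14-SGD} \citep{Seide14} starts from $e_i^0=0$ and iterates
\begin{equation}\label{eq:ef14}
p_i^t=e_i^t+\gamma_t\nabla f_i(x^t,\xi_i^t),\quad c_i^t=\cC(p_i^t),\quad e_i^{t+1}=p_i^t-c_i^t,\quad x^{t+1}=x^t-\avg c_i^t.
\end{equation}
Only the buffer $e_i^t$ has to be stored between rounds. The method is well understood on one node \citep{SCJ18,KRSJ19,SK20} and for convex local functions \citep{BHRS23,GKMR20}. For nonconvex problems on several nodes, the known analyses assume bounded gradients (BG) or bounded gradient dissimilarity (BGS), the latter meaning $\avg\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2$ for all $x$. They give $\cO(G\alpha^{-1}\eps^{-3}+\sigma\alpha^{-1/2}\eps^{-3}+\sigma^2n^{-1}\eps^{-4})$ rounds for small $\eps$; see \citet{KLSJ20} and \citet[Appendix K]{FTR23}. In these bounds, compression is asymptotically free.

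\subsection{Key issue: heterogeneity grows as the method travels}

\textbf{$\bullet$ No global bound.} Two smooth functions can have equal gradients at $x^0$ and very different gradients far away. Larger local gradients cause larger compression errors, which can in turn carry the iterates farther away. BG and BGS rule out this loop by assumption.

\textbf{$\bullet$ No separation.} The general lower bound $\Omega(\alpha^{-1}\eps^{-2}+\sigma^2n^{-1}\eps^{-4})$ of \citet{HCYY22} applies equally to \alg{EF14}, \alg{EF21} and \alg{EF21-SGDM}. The negative result of \citet{FTR23} concerns an idealized form of \alg{EF21-SGD}.

\textbf{$\bullet$ Twice the memory.} Both \alg{EF21-SGDM} and \alg{EControl} \citep{GIS24} remove BG and BGS, and both keep two vectors per node. Practical methods such as \alg{DeMo} \citep{PQK24} use a single vector for momentum and error feedback together.

This leads to two questions.
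\begin{quote}\em
What is the complexity of \alg{EF14-SGD} under smoothness and bounded variance alone? Can a better use of one buffer match \alg{EF21-SGDM}?
\end{quote}

\textbf{Summary of contributions.} Table~\ref{tab} compares our answers with earlier work.

$\bullet$ We show that \alg{EF14} with Top$K$ and exact gradients can \emph{diverge exponentially} for arbitrarily small constant step-sizes (Theorem~\ref{thm:div}).

$\bullet$ We prove that \alg{EF14-SGD} \emph{converges without BG or BGS} (Theorem~\ref{thm:up}). We also locate, up to a constant factor, the boundary between convergent and divergent step-size schedules.

$\bullet$ We show that the new $\alpha^{-1}\eps^{-4}$ term in its complexity is \emph{tight for Top$K$}, even with momentum, step-size schedules and arbitrary output rules (Theorem~\ref{thm:topk}).

$\bullet$ We determine the \emph{minimax complexity of single-buffer methods} in all problem parameters, and show that \alg{EF14-SGD} attains it (Theorem~\ref{thm:class}).

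\begin{table}[t]
\centering\small
\caption{Samples per node as $\eps\to0$. The notation is defined in Section~\ref{sec:main}. The bound for \alg{EF21-SGD} needs large batches; the other rows use batch size one.}\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Buffers & Extra assumption & Complexity\\
\midrule
\alg{EF14-SGD} \citep[Appendix K]{FTR23} & 1 & BG or BGS & $\cO\big(\frac{L\delta_0\sigma^2}{n\eps^4}\big)$\\[3pt]
\alg{EF21-SGD} \citep{FSGLR21} & 1 & none & $\cO\big(\frac{\widetilde L\delta_0\sigma^2}{\alpha^3\eps^4}\big)$\\[3pt]
\alg{EF21-SGDM} \citep{FTR23} & 2 & none & $\cO\big(\frac{L\delta_0\sigma^2}{n\eps^4}\big)$\\
\midrule
\alg{EF14-SGD} (Corollary~\ref{cor:up}) & 1 & none & $\cO\big(\frac{L\delta_0\sigma^2}{n\eps^4}+\frac{L\Lpm\delta_0^2}{\alpha\eps^4}\big)$\\[3pt]
Any single-buffer method (Theorem~\ref{thm:class}) & 1 & none & $\Omega\big(\frac{L\delta_0\sigma^2}{n\eps^4}+\frac{L\Lpm\delta_0^2}{\alpha\eps^4}\big)$\\
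\bottomrule
\end{tabular}
\end{table}

\section{Main Results}\label{sec:main}

We use the same two assumptions as \citet{FTR23}.

\begin{assumption}[Smoothness and lower boundedness]\label{as:1}
The gradient of $f$ is $L$-Lipschitz, the gradient of each $f_i$ is $L_i$-Lipschitz, and $f(x^0)-\inf f\le\delta_0<\infty$. We write $\widetilde L^2:=\avg L_i^2$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:2}
The samples are independent across nodes and rounds. The stochastic gradients are unbiased, and $\E\|\nabla f_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$ for all $x$ and $i$.
\end{assumption}

Let $\zeta$ and $\Lpm$ be constants such that, for all $x,x'$,
\begin{equation}\label{eq:het}
\avg\|\nabla(f_i-f)(x^0)\|^2\le\zeta^2,\qquad
\avg\|\nabla(f_i-f)(x)-\nabla(f_i-f)(x')\|^2\le\Lpm^2\|x-x'\|^2 .
\end{equation}
This is not an extra assumption. The first inequality concerns a single point. The second defines the Hessian variance \citep{STR22} and always holds with $\Lpm=\widetilde L$. By a \emph{problem} we mean an instance of \eqref{eq:problem} that satisfies Assumptions~\ref{as:1} and~\ref{as:2} and \eqref{eq:het}. All of our hard problems also satisfy $L_i\le L+\Lpm$.

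A deterministic step-size schedule is \emph{admissible} if it is positive and nonincreasing, and $\gamma_0\le\alpha/(6\max\{L,\Lpm\})$. We set
\[
\Gamma_t:=\sum_{s<t}\gamma_s,\qquad \chi_t:=\frac{L\Lpm}{\alpha}\,\gamma_t\Gamma_{t+1}.
\]

\subsection{Error feedback does not prevent exponential divergence}

Without error feedback, Top$K$ can make distributed gradient descent diverge exponentially \citep{BHRS23}. On nonconvex problems the same can happen with error feedback.

\begin{theorem}\label{thm:div}
Let $L,\Lpm>0$, let $n$ and $d/K$ be even integers, and let $\alpha=K/d$. Fix an admissible schedule with $\liminf_t\chi_t>256$. There is a problem with $\sigma=\zeta=0$ on which \eqref{eq:ef14} with Top$K$ satisfies $\|\nabla f(x^t)\|\to\infty$. If $\gamma_t\equiv\gamma$, the problem can be chosen so that, for some $C>0$ and all $t$,
\[
\|\nabla f(x^t)\|\ge C\Big(1+\frac{L\Lpm\gamma^2}{256\,\alpha}\Big)^t .
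\]
\end{theorem}

We call the mechanism \emph{jamming}. The nodes disagree strongly on some coordinates that do not affect $f$. These coordinates cancel at the server, but they occupy the compressor. A useful coordinate is sent only when its accumulated error exceeds theirs, so it moves in long jumps. A nonconvex function can rise between the landing points while its gradient at each landing point says that it is falling. Every jump then increases the disagreement.

\subsection{Convergence without bounded gradients or bounded dissimilarity}

The exponent in Theorem~\ref{thm:div} is quadratic in $\gamma$, whereas progress on $f$ is linear in $\gamma$. A small step-size can therefore finish before the instability develops.

\begin{theorem}\label{thm:up}
Run \eqref{eq:ef14} on any problem, with any $\alpha$-contractive compressor and any admissible schedule. Let $\hat x^T=x^t$ with probability $\gamma_t/\Gamma_T$, for $0\le t<T$. Then
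\[
\E\|\nabla f(\hat x^T)\|^2\le\frac{2A_T}{\Gamma_T}\exp\Big(\frac{256L^2\Lpm^2}{\alpha^2}\sum_{t<T}\gamma_t^3\Gamma_t\Big),
\]
where
\[
A_T:=8\delta_0+\frac{4L\sigma^2}{n}\sum_{t<T}\gamma_t^2+\Big(\frac{128L^2\zeta^2}{\alpha^2}+\frac{16L^2\sigma^2}{\alpha}\Big)\sum_{t<T}\gamma_t^3 .
\]
\end{theorem}

The resulting complexity is
\begin{equation}\label{eq:Tstar}
T^\star:=\frac{L\delta_0}{\eps^2}\Big(\frac1\alpha+\frac{\sigma}{\sqrt\alpha\,\eps}+\frac{\sigma^2}{n\eps^2}+\frac{G_\eps}{\alpha\eps}\Big),
\qquad G_\eps:=\zeta+\frac{\Lpm\delta_0}{\eps}.
\end{equation}
The quantity $G_\eps$ bounds the dissimilarity at distance $\delta_0/\eps$ from $x^0$. This is how far one can walk down a slope of size $\eps$.

\begin{corollary}\label{cor:up}
Let $\eps^2\le L\delta_0$, $\gamma_t\equiv\delta_0/(1000\,\eps^2T^\star)$ and $T=\lceil32000\,T^\star\rceil$. Then $\E\|\nabla f(\hat x^T)\|^2\le\eps^2$.
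\end{corollary}

\begin{corollary}\label{cor:thr}
Let $\Lpm>0$. For an admissible schedule with $\Gamma_t\to\infty$ and $\limsup_t\chi_t<1/16$, we have $\E\|\nabla f(\hat x^T)\|^2\to0$ on every problem.
\end{corollary}

\textbf{$\bullet$ A threshold for step-sizes.} Consider an admissible schedule with $\gamma_t\sim\gamma t^{-a}$, $0\le a<1$. By Theorem~\ref{thm:div} and Corollary~\ref{cor:thr}, the method always converges if $a>1/2$ and can diverge if $a<1/2$. For $a=1/2$ we have $\chi_t\to2L\Lpm\gamma^2/\alpha$, so the constant $\gamma$ decides. The usual choice for linear speedup is $\gamma^2=n\delta_0/(L\sigma^2)$. It can diverge once $n>128\alpha\sigma^2/(\Lpm\delta_0)$.

\subsection{The new term is tight for Top$K$, with or without momentum}

In the next result, the gradient in \eqref{eq:ef14} may be replaced by the momentum estimator $v_i^t=(1-\eta)v_i^{t-1}+\eta\nabla f_i(x^t)$, where $v_i^0=\nabla f_i(x^0)$ and $\eta\in(0,1]$. The choice $\eta=1$ gives the plain method.

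\begin{theorem}\label{thm:topk}
Let $n$ and $d/K$ be even integers, $\alpha=K/d$ and $G_\eps>0$. Run \eqref{eq:ef14} with Top$K$, exact gradients and momentum $\eta$. The step-sizes and the output $\hat x$ may be any deterministic functions of the gradients seen so far, as long as the step-sizes are positive and form at most $M$ monotone stretches. Suppose that
\[
M+\frac\alpha\eta\le\frac{L\delta_0}{128\,\eps^2}\qquad\text{and}\qquad T\le\frac{L\delta_0G_\eps}{2^{13}\,\alpha\,\eps^3}.
\]
Then there is a problem on which $\|\nabla f(x)\|=2\eps$ for every $x\in\{x^0,\dots,x^T,\hat x\}$.
\end{theorem}

\textbf{$\bullet$ The exact complexity with Top$K$.} The term $L\delta_0\sigma^2/(n\eps^4)$ is necessary in high dimension for every algorithm \citep{ACDFSW23}. Moreover, $\frac{\sigma}{\sqrt\alpha\eps}\le\frac{\sigma^2}{n\eps^2}+\frac n\alpha$. So when $\eps^2\le\Lpm\delta_0/n$, the first two terms of \eqref{eq:Tstar} are dominated by the last two. Hence, for $\Lpm>0$ and small $\eps$, the dimension-free complexity of \alg{EF14-SGD} with Top$K$ is $\Theta(T^\star)$.

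\textbf{$\bullet$ Greedy can be much worse than uniform.} If all nodes use the same Rand$K$ mask, the compressor is linear, and \eqref{eq:ef14} averages to a single-node method \citep{Stich20}. Corollary~\ref{cor:up}, applied with one node and variance $\sigma^2/n$, gives $\cO(\frac{L\delta_0}{\alpha\eps^2}+\frac{L\delta_0\sigma^2}{n\eps^4})$ rounds. With exact gradients, replacing this compressor by Top$K$ therefore changes the worst-case complexity from order $\eps^{-2}$ to order $\eps^{-4}$.

\subsection{No single-buffer method does better!}

\begin{definition}[Single-buffer methods]\label{def:class}
Node $i$ keeps one vector $s_i^t$ and iterates
\begin{equation}\label{eq:rule}
p_i^t=s_i^t+a\nabla f_i(x^t,\xi_i^t),\qquad c_i^t=\cC(p_i^t),\qquad s_i^{t+1}=\rho s_i^t+b\nabla f_i(x^t,\xi_i^t)-\kappa c_i^t .
\end{equation}
The coefficients $a,b\in\R$ and $\rho,\kappa\in[0,1]$ are common to all nodes. They are fixed in advance and are constant on each of $M$ consecutive \emph{phases}. The initial buffer is zero, or a common multiple of a mini-batch gradient at $x^0$, which then counts as a free uncompressed message. The server chooses the iterates and the output $\hat x$ by any randomized rule based on the messages, subject to two conditions.
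\begin{itemize}
\item[(S1)] A coordinate of $x^t$ or $\hat x$ differs from that of $x^0$ only if some earlier averaged message was nonzero in that coordinate.
\item[(S2)] Suppose that, before round $t$, the compressor was always exact in coordinate $j$ and all stochastic partial derivatives in that coordinate were nonpositive. Then $x_j^t-x_j^0\ge\frac12\max_{s\le t}(x_j^s-x_j^0)$.
\end{itemize}
\end{definition}

Condition (S1) is a zero-respecting condition. Condition (S2) says that the server keeps at least half of its progress in a direction that every gradient supports. Server-side step-size schedules, heavy-ball momentum, sign updates and \alg{Adam}-type scaling are compatible with both. Examples of $(a,b,\rho,\kappa)$ are:
\begin{center}\small
\begin{tabular}{ll}
\alg{EF14-SGD} & $(\gamma,\gamma,1,1)$\\
\alg{EF21-SGD} & $(1,0,1,1)$\\
\alg{DIANA} \citep{MGTR19}, \alg{EF-BV} \citep{CYR22} & $(1,0,1,\kappa)$\\
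compressed momentum without error feedback & $(\eta,\eta(1-\eta),1-\eta,0)$\\
merged momentum and error buffer, as in \alg{DeMo} & $(1,\rho,\rho,\rho)$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:class}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $\alpha\le1/2$, $\sigma\ge400\eps$ and $\eps^2\le10^{-5}\alpha L\delta_0/M$. There exist a problem and an $\alpha$-contractive compressor such that every single-buffer method with at most $M$ phases and $T\le cT^\star$ rounds has
\[
\Pr\big(\|\nabla f(\hat x)\|\ge4\eps\big)\ge\tfrac34 .
\]
\end{theorem}

Together with Corollary~\ref{cor:up}, this shows that the minimax complexity of the class is $\Theta(T^\star)$, and that \alg{EF14-SGD} attains it. Larger batches do not restore linear speedup.

\begin{corollary}\label{cor:batch}
Let $n\ge2$, $\alpha\le1/2$ and $\eps^2\le10^{-5}\alpha L\delta_0/M$. Suppose that a single-buffer method with at most $M$ phases and any batch size $B$ guarantees $\E\|\nabla f(\hat x)\|\le\eps$ for all problems and all $\alpha$-contractive compressors. Then, however large $n$ is, the number of samples per node is
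\[
\Omega\Big(\frac{L\delta_0}{\alpha\,\eps^4}\min\{\sigma^2,\ \Lpm\delta_0\}\Big).
\]
\end{corollary}

\textbf{$\bullet$ Comparison to previous work.} \alg{EF21-SGDM} satisfies (S1) and (S2), uses two buffers, and needs $\cO(L\delta_0\sigma^2/(n\eps^4))$ samples per node as $\eps\to0$ \citep[Corollary 2]{FTR23}. When $\Lpm\delta_0\ge\sigma^2$, it therefore beats every single-buffer method by a factor $\Omega(n/\alpha)$.

The proof explains why. If the buffer does not accumulate a constant gradient, as in \alg{EF21}, a small signal stays hidden under the noise. If it does, as in \alg{EF14}, it also accumulates the disagreement between the nodes, which then hides the signal. \alg{EF21-SGDM} uses one buffer to average the noise and the other to subtract the disagreement.

\appendix

\section{More on Related Work and on the Scope of the Results}

\paragraph{Error feedback and heterogeneity.} \citet{BTD26} give tight linear rates for distributed error feedback. In view of a counterexample, their guarantee for \alg{EF14} assumes that the local functions share a minimizer. \citet{YLFH23} showed that the BG assumption can hide an exponential factor in the analysis of \alg{SGD}. The results closest in spirit to Theorem~\ref{thm:up} concern uncompressed methods whose gradient variance grows with the distance from the start. \citet{FKUH26} prove lower bounds in that model, and \citet{Wu26} proves that ordinary \alg{SGD} is optimal in it. There, as here, the distance travelled takes the place of a global bound.

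\paragraph{Borrowed techniques.} Parts I and II of the proof of Theorem~\ref{thm:up} are the standard perturbed iterate analysis \citep{SCJ18,SK20}, as presented in \citet[Appendix K]{FTR23}. Fixing the gradients along a trajectory and building the function afterwards is an idea used by \citet{DS20} for \alg{SGD}. The chain in Appendix~\ref{app:class} is a variant of that of \citet{CDHS20}. The two short arguments in Part II of that appendix follow \citet{ACDFSW23} and \citet{HCYY22}.

\paragraph{Scope.} Theorem~\ref{thm:class} is a statement about Definition~\ref{def:class}, not about all algorithms with $d$ numbers of memory. It uses a compressor built for the purpose, whereas Theorems~\ref{thm:div} and~\ref{thm:topk} use Top$K$ but concern \alg{EF14} only.

Some limit on $M$ is necessary in Theorem~\ref{thm:topk}. With exact gradients and Top$K$, one step of size $1/L$ followed by $d/K-1$ vanishingly small steps empties the buffers and reproduces a step of gradient descent. This is essentially the repeated compression of \citet{HCYY22}, and it uses $M=\Theta(L\delta_0/\eps^2)$.

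Finally, as in \citet{FTR23}, we bound the initial gap of $f$ only. The gaps of the individual $f_i$ in our hard problems are large or infinite.

\section{Convergence of EF14-SGD (Proofs of Theorem~\ref{thm:up} and Corollaries~\ref{cor:up} and~\ref{cor:thr})}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Define
\[
F_t:=\E\|\nabla f(x^t)\|^2,\qquad E_t:=\avg\E\|e_i^t\|^2,\qquad Z_t:=\avg\E\|\nabla(f_i-f)(x^t)\|^2,
\]
and put $P_t:=\sum_{s<t}\gamma_sF_s$ and $Q_t:=\sum_{s<t}\gamma_s^2$. All of these are finite, by induction on $t$.

\textbf{Part I. Descent along the virtual sequence.} Let $e^t:=\avg e_i^t$ and $\tilde x^t:=x^t-e^t$. Then $\tilde x^{t+1}=\tilde x^t-\gamma_t\avg\nabla f_i(x^t,\xi_i^t)$. Use smoothness, the inequality $-\langle v,v'\rangle\le-\frac12\|v'\|^2+\frac12\|v-v'\|^2$, and $\gamma_t\le1/(2L)$ to get
\[
\E f(\tilde x^{t+1})\le\E f(\tilde x^t)-\frac{\gamma_t}4F_t+\frac{\gamma_tL^2}2E_t+\frac{L\gamma_t^2\sigma^2}{2n}.
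\]
Summing gives, for every $k$,
\begin{equation}\label{eq:desc}
P_k\le4\delta_0+\frac{2L\sigma^2}nQ_k+2L^2\sum_{t<k}\gamma_tE_t .
\end{equation}

\textbf{Part II. Controlling the compression error.} We have $\avg\E\|\nabla f_i(x^t)\|^2=F_t+Z_t$. Contractivity, unbiasedness and Young's inequality give
\begin{align}
E_{t+1}&\le(1-\alpha)\Big[\big(1+\tfrac\alpha2\big)E_t+\big(1+\tfrac2\alpha\big)\gamma_t^2(F_t+Z_t)+\gamma_t^2\sigma^2\Big]\notag\\
&\le\big(1-\tfrac\alpha2\big)E_t+\frac{2\gamma_t^2}\alpha(F_t+Z_t)+\gamma_t^2\sigma^2.\label{eq:err}
\end{align}

\textbf{Part III. Controlling the dissimilarity by the distance travelled.} By \eqref{eq:het} and Minkowski's inequality, $(\avg\|\nabla(f_i-f)(x)\|^2)^{1/2}\le\zeta+\Lpm\|x-x^0\|$. Also,
\[
x^t-x^0=e^t-\sum_{s<t}\gamma_s\nabla f(x^s)-W_t ,
\]
where $W_t$ is a martingale with $\E\|W_t\|^2\le Q_t\sigma^2/n$. By the Cauchy--Schwarz inequality, the middle term has second moment at most $\Gamma_tP_t$. Therefore
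\[
Z_t\le4\zeta^2+4\Lpm^2\big(E_t+\Gamma_tP_t+Q_t\sigma^2/n\big).
\]
Insert this into \eqref{eq:err}. Since $8\gamma_t^2\Lpm^2/\alpha\le\alpha/4$, the coefficient of $E_t$ is at most $1-\alpha/4$. Multiply by $\gamma_t$, use $\gamma_{t+1}\le\gamma_t$ and $E_0=0$, and sum:
\begin{equation}\label{eq:sumE}
\frac\alpha4\sum_{t<k}\gamma_tE_t\le\sum_{t<k}\gamma_t^3\Big[\frac2\alpha F_t+\frac8\alpha\Big(\zeta^2+\Lpm^2\big(\Gamma_tP_t+Q_t\sigma^2/n\big)\Big)+\sigma^2\Big].
\end{equation}

\textbf{Part IV. Combining Parts I--III.} Substitute \eqref{eq:sumE} into \eqref{eq:desc}. The terms containing $F_t$ add up to at most $P_k/2$, because $16L^2\gamma_t^2/\alpha^2\le1/2$. Moreover, $Q_t\sigma^2/n\le A_T/(4L)$ for $t\le T$. With $\mu_t:=128L^2\Lpm^2\gamma_t^3/\alpha^2$, we obtain for $k\le T$
\[
P_k\le U_k:=A_T+\sum_{t<k}\mu_t\Big(\Gamma_tP_t+\frac{A_T}{4L}\Big).
\]
Since $U_t\ge\max\{P_t,A_T\}$, we have $U_{t+1}\le U_t\big(1+\mu_t(\Gamma_t+\frac1{4L})\big)$.

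If $\Gamma_t\ge\frac1{4L}$, we bound $\frac1{4L}$ by $\Gamma_t$. The remaining rounds have total step-size at most $\frac1{4L}+\frac1{6L}$, and $\mu_t\le\frac{128}{36}L^2\gamma_t$. So the sum of $\mu_t/(4L)$ over those rounds is less than $\ln2$. Hence $P_T\le2A_T\exp(2\sum_{t<T}\mu_t\Gamma_t)$. Dividing by $\Gamma_T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:up}]
The number $1000L\gamma$ is the reciprocal of the bracket in \eqref{eq:Tstar}. In particular, $1000L\gamma\le\alpha$ and $1000L\gamma\Lpm\delta_0\le\alpha\eps^2$. Since $\eps^2\le L\delta_0$, the schedule is admissible. Also $32\delta_0/\eps^2\le\gamma T\le33\delta_0/\eps^2$.

The exponent in Theorem~\ref{thm:up} is therefore at most $128(L\Lpm\gamma^2T/\alpha)^2\le128\cdot0.033^2<0.14$. In addition, $A_T/\Gamma_T\le\eps^2(\frac14+4\cdot10^{-3}+144\cdot10^{-6})$. The resulting bound is less than $\eps^2$.
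\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thr}]
We have $\sum_{t<T}\gamma_t/\Gamma_{t+1}\le\ln\Gamma_T+\cO(1)$. The exponent in Theorem~\ref{thm:up} is at most $256\sum_{t<T}\chi_t^2\gamma_t/\Gamma_{t+1}$, and hence at most $\vartheta\ln\Gamma_T+\cO(1)$ for some $\vartheta<1$. Since $\gamma_t=\cO(1/\Gamma_{t+1})$, we also have $A_T=\cO(\ln\Gamma_T)$. The bound is thus $\cO(\Gamma_T^{\vartheta-1}\ln\Gamma_T)$.
\end{proof}

\section{Jamming Top$K$ (Proofs of Theorems~\ref{thm:div} and~\ref{thm:topk})}

\subsection{The construction}

Write $d=2mK$, so that $\alpha=1/(2m)$. It suffices to treat Top$1$ on $\R^{2m}$. Indeed, let $S:\R^{2m}\to\R^d$ repeat each coordinate $K$ consecutive times and divide by $\sqrt K$. Then $S$ is an isometry, and $\mathrm{Top}K(Sp)=S\,\mathrm{Top}1(p)$. So the functions $f_i(S^\top\cdot)$ have the same constants and produce the same run.

Write $x=(u,y)\in\R^m\times\R^m$ and $\bar u:=\frac1m\sum_ju_j$, and start at $x^0=0$. Let $h:\R\to(0,\infty)$ be nondecreasing, $\frac L{32}$-Lipschitz, and constant on $(-\infty,0]$. Put $H(r):=\int_0^rh$. Given closed sets $V_j\supseteq(-\infty,0]$, define
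\begin{gather*}
B_j(r):=\frac L2\int_0^r\operatorname{dist}(s,V_j)\,ds,\qquad f(x):=\sum_{j=1}^mB_j(u_j)-mH(\bar u),\\
f_i(x):=f(x)+(-1)^i\Big(\frac\zeta{\sqrt m}+\Lpm\bar u\Big)\sum_{j=1}^my_j .
\end{gather*}
The gradient of $f$ is $(\frac L2+\frac L{32})$-Lipschitz. The functions $f_i-f$ sum to zero. Each has gradient of norm $\zeta$ at the origin and Hessian of norm $\Lpm$, so \eqref{eq:het} holds.

First run the method with all $B_j$ replaced by zero, and call this the \emph{reference run}. Then let $V_j$ consist of $(-\infty,0]$ and the values $u_j^t$ of this run. Since $B_j'=0$ on $V_j$, the run on the actual problem coincides with the reference run, and
\begin{equation}\label{eq:gradnorm}
\|\nabla f(x^t)\|=\sqrt m\,h(\bar u^t).
\end{equation}

It remains to bound $f$ from below. We have $f(0)=0$. Since $H$ is convex, and $B_j-H\ge0$ on $(-\infty,0]$,
\begin{equation}\label{eq:inf}
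\inf f\ge\sum_{j=1}^m\inf_{r\ge0}(B_j-H)(r).
\end{equation}
If an interval $(r',r)$ contains no point of $V_j$, then $\operatorname{dist}(s,V_j)\ge\min\{s-r',r-s\}$ on it, so
\begin{equation}\label{eq:gap}
B_j(r)-B_j(r')\ge\tfrac L8(r-r')^2 .
\end{equation}
We therefore need the coordinates $u_j$ to move in long jumps.

Put $X_t:=\bar u^t$ and $Y_t:=\sum_{s<t}\gamma_sh(X_s)$. Let $J_t:=\zeta/\sqrt m+\Lpm X_t$ if $\eta=1$. If $\eta<1$, let $J_t$ be the momentum average of this sequence.

\begin{lemma}\label{lem:jam}
Suppose that $\eta=1$ or that $h$ is constant. The reference run has the following properties.
\begin{itemize}
\item[(a)] All nodes select the same coordinate in each round, and $y^t=0$.
\item[(b)] The $u$-coordinates are selected in cyclic order. One that is selected in round $t$ jumps to $Y_{t+1}$.
\item[(c)] If $t\ge m-1$, this jump has length at least $\sum_{s=t-m+1}^t\gamma_sJ_s$.
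\end{itemize}
\end{lemma}

\begin{proof}
By induction, $y^t=0$ and the vectors $p_i^t$ have a common $u$-part, while their $y$-parts are $(-1)^i$ times a common vector. So all nodes select the same coordinate, and a selected $y$-coordinate cancels in the average. This proves (a).

The entry of $p_i^t$ at $u_j$ equals $-(Y_{t+1}-u_j^t)$. The sequence $Y_t$ is strictly increasing. So the largest $u$-entry in magnitude is the one that has waited longest, with initial ties broken by index. This proves (b). It also shows that $X_t$ is nondecreasing, that $0\le X_t\le Y_t$, and that $J_t\ge0$.

Some $y$-coordinate was not selected in the $m-1$ rounds before round $t$. Its entry in $p_i^t$ has magnitude at least $\sum_{s=t-m+1}^t\gamma_sJ_s$. The selected entry is at least as large, which proves (c).
\end{proof}

\subsection{Divergence}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Here $\zeta=0$ and $\eta=1$. The hypothesis on $\chi_t$ forces $\Gamma_t\to\infty$, so $Y_t\ge h(0)\Gamma_t\to\infty$. In particular, the sets $V_j$ are closed.

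\textbf{Part I. The iterates keep up with $Y_t$.} For Top$1$ we have $\|e_i^{t+1}\|\le(1-\frac\alpha2)(\|e_i^t\|+\gamma_t\|\nabla f_i(x^t)\|)$. Also $\|\nabla f_i(x^s)\|\le\sqrt m\,(h(X_t)+\Lpm X_t)$ for $s\le t$. The $u$-entries of $e_i^t$ have mean magnitude $Y_t-X_t$. Hence
\[
Y_t-X_t\le\frac{\|e_i^t\|}{\sqrt m}\le\frac{2\gamma_0}\alpha\big(h(X_t)+\Lpm X_t\big)\le\Big(\frac1{96}+\frac13\Big)X_t+\cO(1).
\]
In addition, $Y_{t+1}-Y_{t-m+1}\le m\gamma_0h(Y_{t+1})\le Y_{t+1}/384+\cO(1)$. So for all large $t$,
\begin{equation}\label{eq:keep}
X_t\ge X_{t-m+1}\ge Y_{t+1}/2 .
\end{equation}
By Lemma~\ref{lem:jam}(c), a late jump to $q=Y_{t+1}$ has length at least $\gamma_t\Lpm q/(4\alpha)$.

\textbf{Part II. Choosing the slope.} We choose $h$ so that, for all large $t$,
\begin{equation}\label{eq:slope}
\frac{h(Y_{t+1})}{Y_{t+1}}\le\frac{L\Lpm\gamma_t}{64\alpha}.
\end{equation}

For a general schedule, take $h(r)=\mu\sqrt{1+r}$ on $r\ge0$, with $\mu=L/16$. By \eqref{eq:keep}, for large $t$,
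\[
\sqrt{Y_{t+1}}-\sqrt{Y_t}\ge\frac{\gamma_t\mu\sqrt{X_t}}{2\sqrt{Y_{t+1}}}\ge\frac{\gamma_t\mu}{2\sqrt2}.
\]
So eventually $\sqrt{Y_{t+1}}\ge\mu\Gamma_{t+1}/3$ and $h(Y_{t+1})/Y_{t+1}\le4/\Gamma_{t+1}$. This gives \eqref{eq:slope} once $\chi_t\ge256$. By \eqref{eq:gradnorm} and \eqref{eq:keep}, the gradient norm tends to infinity.

For a constant step-size, take instead $h(r)=\mu(1+r)$ on $r\ge0$, with $\mu=L\Lpm\gamma/(128\alpha)\le L/32$. Then \eqref{eq:slope} holds once $Y_{t+1}\ge1$. By \eqref{eq:keep}, eventually $Y_{t+1}\ge(1+\gamma\mu/2)Y_t$. This gives the stated exponential growth.

\textbf{Part III. The function is bounded below.} By Part I and \eqref{eq:slope}, every late jump from $q'$ to $q$ satisfies $q-q'\ge16h(q)/L$. By \eqref{eq:gap},
\[
B_j(q)-B_j(q')\ge2h(q)(q-q')\ge2\big(H(q)-H(q')\big).
\]
Given $r\ge0$, let $r'$ be the largest point of $V_j$ not exceeding $r$. Then
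\[
B_j(r)-B_j(r')\ge\tfrac L8(r-r')^2\ge2h(r)(r-r')-\frac{8h(r)^2}L .
\]
Only finitely many jumps are not late, so summing gives $B_j(r)\ge2H(r)-8h(r)^2/L-\cO(1)$. Finally, $(h^2)'\le\frac L{16}h$ implies $h(r)^2\le h(0)^2+\frac L{16}H(r)$. Thus $B_j\ge\frac32H-\cO(1)$ on $[0,\infty)$, and \eqref{eq:inf} gives $\inf f>-\infty$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:topk}]
Take $h\equiv g:=2\eps/\sqrt m$. Add to $V_j$ the coordinate $\hat u_j$ of the output of the reference run. Then $\|\nabla f\|=2\eps$ at all iterates and at $\hat x$. We must show that $\inf f\ge-\delta_0$. Set
\[
\ell:=\frac{8g}L,\qquad D:=\frac{\delta_0}{4mg},\qquad J:=\frac\zeta{\sqrt m}+\Lpm D\ge\frac{G_\eps}{8\sqrt m},\qquad\gamma_*:=\frac{2\ell}{mJ}\le\frac{512\,\alpha\eps}{LG_\eps}.
\]

\textbf{Part I. When the jam becomes strong.} Let $t_0$ be the first $t$ with $\min_ju_j^t>D$, or infinity if there is none. By Lemma~\ref{lem:jam}(b), each coordinate lands beyond $D$ at most once before round $t_0$.

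For $s\ge t_0+\lceil1/\eta\rceil-1$ we have $J_s\ge(1-e^{-1})J\ge J/2$. Put $t_1:=t_0+\lceil1/\eta\rceil+m-2$. Two jumps of the same coordinate are at least $m$ rounds apart. So each coordinate lands beyond $D$ at most $3+2\alpha/\eta$ times before round $t_1$.

\textbf{Part II. Bounding the total descent.} Fix $j$ and $r\ge0$, and cut $[0,r]$ at the points of $V_j$. By \eqref{eq:gap}, on a piece of length $\lambda$ the function $B_j-H$ decreases by at most $g\lambda-L\lambda^2/8$. This \emph{cost} is at most $g\lambda$ and at most $2g^2/L$. It is nonpositive if $\lambda\ge\ell$.

All but at most three pieces are jumps of $u_j$, the exceptions being caused by $\hat u_j$ and $r$. Say that a jump \emph{covers} its own round and all rounds since the previous jump of $u_j$. Call a round \emph{small} if $\gamma_t<\gamma_*$, and \emph{large} otherwise. Every jump is of one of the following types.
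\begin{enumerate}
\item It lands in $[0,D]$. Such jumps cost at most $gD$ in total.
\item It lands beyond $D$ before round $t_1$. There are at most $3+2\alpha/\eta$ such jumps.
\item It covers only small rounds. Such jumps have total length at most $g\gamma_*T$.
\item It covers both small and large rounds. There are at most $2M$ such jumps, since the schedule crosses the level $\gamma_*$ at most $2M$ times.
\item It occurs in a round $t\ge t_1$ and covers only large rounds. These include rounds $t-m+1,\dots,t$. By Lemma~\ref{lem:jam}(c), its length is at least $m\gamma_*J/2=\ell$, so it costs nothing.
\end{enumerate}
By \eqref{eq:inf} and $mg^2=4\eps^2$,
\[
-\inf f\le\frac{\delta_0}4+4\eps^2\gamma_*T+\frac{8\eps^2}L\Big(6+\frac{2\alpha}\eta+2M\Big)\le\frac{\delta_0}4+\frac{\delta_0}4+\frac{\delta_0}2 .\qedhere
\]
\end{proof}

\section{Single-Buffer Methods (Proofs of Theorem~\ref{thm:class} and Corollary~\ref{cor:batch})}\label{app:class}

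\begin{proof}[Proof of Theorem~\ref{thm:class}]
\textbf{Part I. A ramp followed by a chain.} Let $\psi(r)=3r^2-2r^3$ on $[0,1]$, with $\psi=0$ to the left and $\psi=1$ to the right. Let $\phi(r):=4\psi((r+2)/4)$. Then
\[
0\le\phi\le4,\qquad 0\le\psi',\phi'\le\tfrac32,\qquad|\psi''|\le6,\qquad|\phi''|\le\tfrac32,\qquad\phi'\ge1\text{ on }[-1,1].
\]
Put $N:=\lfloor L\delta_0/(3584\eps^2)\rfloor$, so that $N\ge10M/\alpha$. For $z\in\R$ and $u\in\R^N$, write $u_0:=z-N$ and define
\[
F(z,u):=-z+\int_0^z\psi(s-N-1)\,ds+\sum_{k=1}^N\Big[\int_0^{-u_k}\psi(s)\,ds-\psi(u_{k-1})\phi(u_k)\Big].
\]
The Hessian exists almost everywhere and is tridiagonal. Its diagonal entries are at most $27$ in magnitude, and its off-diagonal entries are at most $9/4$. So $\nabla F$ is $32$-Lipschitz. Also $F(0)-\inf F\le5N+2\le7N$.

Let $\lambda:=128\eps/L$, $f:=4\eps\lambda F(\cdot/\lambda)$ and $x^0=0$. Then $f$ is $L$-smooth and $f(0)-\inf f\le\delta_0$. It has three further properties.
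\begin{itemize}
\item[(F1)] We have $\partial_zf\le0$ everywhere. If $u=0$ and $z\le\lambda N$, then $\nabla_uf=0$.
\item[(F2)] Let $0\le k<N$. If $u_j=0$ for all $j>k$, then $|\partial_{u_{k+1}}f|\le6\eps$ and $\partial_{u_j}f=0$ for all $j>k+1$.
\item[(F3)] If $u_N=0$, then $\|\nabla f\|\ge4\eps$.
\end{itemize}
The first two follow by differentiation, using $\psi(0)=\psi'(0)=0$. For (F3), work with $F$ and take the first $k\ge0$ with $u_k<1$. If $k=0$, then $\partial_zF\le-1$. Otherwise $\partial_{u_k}F\le-\psi(-u_k)-\phi'(u_k)\le-1$.

By (S1) and (F3), it suffices to show that, with probability at least $3/4$, no message is nonzero in coordinate $u_N$. We build three instances and use the one that gives the largest bound.

\textbf{Part II. The two known terms.} Let $f_i=f$ for all $i$.

For the first instance, use exact gradients. Let $\cC(p)=p$ with probability $\alpha$ and $\cC(p)=0$ otherwise, with one coin shared by all nodes. By (F2), each successful round reveals at most one new chain coordinate. By Markov's inequality, the claim holds for $T\le N/(4\alpha)$.

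For the second instance, use no compression. At a query whose last nonzero chain coordinate is $k<N$, with $k=0$ if there is none, multiply $\partial_{u_{k+1}}f$ by $\xi/p_0$. Here $\xi$ is a Bernoulli variable with mean $p_0:=(6\eps/\sigma)^2$. This oracle satisfies Assumption~\ref{as:2}. In each round, at most one new chain coordinate appears in the stochastic gradients, and this happens with probability at most $np_0$. So the claim holds for $T\le N/(4np_0)$.

\textbf{Part III. The jammed instance.} Add coordinates $y\in\R$ and $v\in\R^{d_0}$ on which $f$ does not depend. Choose weights $\omega_i$ with $\sum_i\omega_i=0$ and $\frac12\le|\omega_i|\le1$, which is possible for every $n\ge2$. Let $D:=\lambda N/2\ge\delta_0/(112\eps)$ and
\[
f_i:=f+\omega_i\Big(\zeta y+\frac{\Lpm D^2}8\,\psi(z/D)\sin(y/D)\Big).
\]
The function in brackets has gradient of norm $\zeta$ at the origin, and its Hessian has norm at most $\frac{\Lpm}8(6+\frac32)$. So \eqref{eq:het} holds. On $\{y=0\}$, only its $y$-derivative can be nonzero. For $z\ge D$, this derivative equals
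\[
J:=\zeta+\Lpm D/8\ge G_\eps/896 .
\]
The oracle adds $\mathcal N(0,\frac{\sigma^2}{d_0}I)$ noise to the $v$-coordinates and is exact in all others.

Write a vector as $p=(z,u,w)$, where $w$ collects the $y$- and $v$-coordinates. Let $\cC(p):=(z,u',\alpha w)$. Here $u'$ is obtained from $u$ by erasing its last nonzero entry $u_k$ if $2u_k^2\le\|w\|^2$, and $u'=u$ otherwise. This compressor is $\alpha$-contractive. Indeed, when an entry is erased, $\alpha\le\frac12$ gives
\[
(1-\alpha)^2\|w\|^2+u_k^2\le(1-\alpha)(\|w\|^2+u_k^2),
\]
and otherwise the squared error is $(1-\alpha)^2\|w\|^2$.

Set
\[
\theta:=\frac{\max\{\sigma\sqrt\alpha,\ J\}}{288\,\eps},\qquad R:=\frac\theta\alpha .
\]
If $\theta<1$, Part II already proves the theorem. So assume $\theta\ge1$. We prove the claim for $T\le NR/2$, with $d_0:=\lceil4\ln(2nNR)\rceil$. Together with Part II, this covers all four terms of $T^\star$.

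By induction, $y^t=0$, and the $y$-entry of $p_i^t$ equals $\omega_i\pi_t$ for a number $\pi_t$ that does not depend on $i$. Indeed, \eqref{eq:rule} and $\cC$ act linearly on this entry, so the messages average to zero there and (S1) applies.

Let $t_0$ be the first round with $z^t>\lambda N=2D$. By (F1), no chain coordinate is sent before round $t_0$. The compressor is exact in coordinate $z$, so (F1) and (S2) give $z^t\ge D$ for all $t\ge t_0$. From round $t_0$ on, node $i$ therefore sees the constant derivative $\omega_iJ$ in coordinate $y$.

\textbf{Part IV. Controlling the size of the mask.} Let $w_i^t$ be the $w$-part of $p_i^t$. Fix a phase and put
\[
\nu:=\rho-\kappa\alpha,\qquad\tau:=\frac1{1-\rho+\alpha}\in\Big[\frac23,\frac1\alpha\Big],\qquad\text{so that}\quad0\le1-\nu\le\frac1\tau .
\]

\emph{The noise.} In the $v$-coordinates, \eqref{eq:rule} reads $p^t=s^t+a\xi^t$ and $s^{t+1}=\nu s^t+(b-\kappa\alpha a)\xi^t$, where $\xi^t$ is the Gaussian noise. This recursion does not involve the server. Suppose that the phase has already run for $k$ rounds. Then the $v$-part of $p_i^t$ is a centered isotropic Gaussian vector with total variance at least
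\[
\sigma^2\Big(a^2+(b-\kappa\alpha a)^2\sum_{j<k}\nu^{2j}\Big).
\]
For $k\ge1/\alpha$, the sum is at least $\tau/4$. If $\tau\le4$, its first term suffices. Otherwise $\nu\ge1-1/\tau>0$ and $k\ge\tau$, so the sum is at least $(1-e^{-2})\tau/2$.

A chi-square variable with $d_0$ degrees of freedom is below $d_0/4$ with probability at most $e^{-d_0/4}$. So with probability at least $3/4$, for all nodes and all rounds, the squared norm of the $v$-part is at least a quarter of its mean. We work on this event from now on. Since $|b|\sqrt\tau\le|b-\kappa\alpha a|\sqrt\tau+|a|$, after the first $\lceil1/\alpha\rceil$ rounds of the phase we have
\begin{equation}\label{eq:noise}
\|w_i^t\|\ge\frac\sigma2\max\Big\{|a|,\ \tfrac12|b-\kappa\alpha a|\sqrt\tau\Big\}\ge\frac\sigma8\big(|a|+|b|\sqrt\tau\big).
\end{equation}

\emph{The disagreement.} Suppose that $\nu\ge0$ and $|b|>2|a|(1-\rho)$. For consecutive rounds of the phase with $t\ge t_0$, \eqref{eq:rule} gives
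\[
\pi_{t+1}=\nu\pi_t+\beta,\qquad\beta:=\big(a(1-\rho)+b\big)J,\qquad|\beta|\ge|b|J/2 .
\]
Assume $\beta>0$. The case $\beta<0$ is symmetric, and if $\beta=0$ then $J=0$ and \eqref{eq:dis} below is trivial. While $\pi_t\le\beta\tau/2$, the sequence increases by at least $\beta/2$ per round. Once $\pi_t\ge\beta\tau/2$, it stays above this level, because $\nu\ge0$. So $|\pi_t|<\beta\tau/2$ in at most $2\tau+1$ rounds. In all other rounds $t\ge t_0$ of the phase,
\begin{equation}\label{eq:dis}
\|w_i^t\|\ge|\pi_t|/2\ge|b|J\tau/8 .
\end{equation}
Call the rounds excluded from \eqref{eq:noise} or \eqref{eq:dis} \emph{exceptional}. Each phase has at most $4/\alpha$ of them.

\textbf{Part V. Most links of the chain take more than $R$ rounds.} Consider the largest chain index that has appeared in a message of some node. By (S1) and (F2), it grows by at most one per round. Call such a round an \emph{advance}.

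Suppose that the index became $k\ge1$ in round $t'$, so that $t'\ge t_0$. Let $t\in(t',t'+R]$ be a non-exceptional round of the same phase, with no advance in between. We show that $t$ is not an advance.

The derivative in coordinate $u_{k+1}$ was zero up to round $t'$ and has had magnitude at most $6\eps$ since then. Nothing has been sent in this coordinate. By \eqref{eq:rule}, its entry in $p_i^t$ has magnitude at most
\[
6\eps\big(|a|+|b|R'\big),\qquad R':=\min\Big\{R,\frac1{1-\rho}\Big\}\le2\theta\tau,
\]
where $1/0=\infty$. If this entry is nonzero, it is the last nonzero chain entry. It is therefore erased provided that $\|w_i^t\|\ge18\eps\max\{|a|,|b|R'\}$.

The bound $\|w_i^t\|\ge18\eps|a|$ follows from \eqref{eq:noise} and $\sigma\ge400\eps$. For the bound $\|w_i^t\|\ge18\eps|b|R'$ there are four cases.
\begin{enumerate}
\item If $\sigma\sqrt\alpha\ge J$, then $18\eps|b|R'\le\frac\sigma8|b|\sqrt\alpha\,\tau\le\frac\sigma8|b|\sqrt\tau$, and \eqref{eq:noise} applies.
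\item If $|b|\le2|a|(1-\rho)$, then $18\eps|b|R'\le36\eps|a|\le\frac\sigma8|a|$, and \eqref{eq:noise} applies.
\item If $\nu<0$, then $\rho<\frac12$ and $R'\le2$. Since $\tau\ge\frac23$, we get $18\eps|b|R'\le36\eps|b|\le\frac\sigma8|b|\sqrt\tau$, and \eqref{eq:noise} applies.
\item Otherwise $\theta=J/(288\eps)$, so $18\eps|b|R'\le|b|J\tau/8$, and \eqref{eq:dis} applies.
\end{enumerate}
So every node erases the entry, and $t$ is not an advance.

Reaching $u_N$ takes $N$ advances. At most $M+4M/\alpha\le N/2$ of them are exceptional or are the first in their phase. Each of the others comes more than $R$ rounds after the previous advance. This needs more than $NR/2$ rounds, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
Suppose first that $\sigma/\sqrt B\ge400\eps$. A mini-batch of the Gaussian oracle in Part III is the same oracle with $\sigma/\sqrt B$ in place of $\sigma$. So Parts III--V, together with the first instance of Part II when $\theta<1$, give $T=\Omega(L\Lpm\delta_0^2/(\alpha\eps^4))$.

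Otherwise $B>\sigma^2/(400\eps)^2$. The first instance of Part II gives $T>N/(4\alpha)$, and hence $BT=\Omega(L\delta_0\sigma^2/(\alpha\eps^4))$.
\end{proof}

\end{document}
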